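# On the Fairness Cost of Transparency in Machine-Assisted Human Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gillis, McLaughlin, and Spiess showed that group-aware predictions can make a biased Bayesian decision-maker both more accurate and less disparate when every type of case comes with abundant data. We study their Normal model with many covariate cells and a fixed number of observations per cell, and we optimize over all algorithms. Cell means are drawn i.i.d., and the decision-maker may hold any belief that gives a fixed positive weight to this correct prior. We call an algorithm *transparent* if all decisions rest on the same report, as when a fitted model is published. For unrestricted means, we find the exact asymptotic frontier of transparent algorithms between accuracy under the correct prior and worst-case excess disparity across beliefs. The squared disparity is proportional to a rate–distortion function. For bounded means, we construct case-specific reports that remove the average excess disparity of all these decision-makers at once, with no asymptotic loss of accuracy under the correct prior. Hence, when means vary within the interior of a bounded range, any two of fairness, accuracy, and transparency can be achieved in the limit, but not all three.

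## 1 Introduction

A natural response to a decision-maker with mistaken beliefs about a protected group is to show her more evidence. In this article, we ask how far this response can go. We find that publishing a detailed and accurate model can preserve a stereotype that a single summary statistic would have removed, and we determine the resulting trade-off exactly.

Our starting point is the model of Gillis, McLaughlin, and Spiess (2021), henceforth GMS. A machine summarizes training data, and a Bayesian human takes the decision. GMS compare a group-blind and a group-aware prediction. When the human overestimates group differences and each covariate cell contains many observations, the group-aware prediction improves both fairness and accuracy.

This comparison leaves open the problem that a designer faces. She can choose among many more than two algorithms, and she does not know the beliefs of their users. With rich covariates, she also has few observations per cell, even when the full sample reveals the average gap between groups almost perfectly. Can she provide accurate assistance and be sure that decisions do not exaggerate that gap?

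We study this question for *open-minded* decision-makers, who give probability at least $\alpha$ to the correct prior and are otherwise arbitrary. The weight $\alpha$ may be $0.99$. We measure unfairness by the average group gap in decisions in excess of the true gap. The answer turns on whether the algorithm is *transparent*, in the sense that the same report is available for every decision. Maintaining Normal errors throughout, we obtain three results.

First, accuracy protects bias. A transparent report that conveys $H$ nats about the population allows a bias of about $\sqrt{2H}$ standard errors to survive, provided the range of the means permits a bias of that size (Theorem 1). This is a finite-sample bound for any algorithm and any correct prior. The reason is that an expert can be right about many details and wrong about the group gap. An accurate report confirms the details, and so raises her confidence in her whole view.

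Second, this bound gives the exact frontier. With many i.i.d. cells and unrestricted means, the smallest worst-case excess disparity of a transparent algorithm with risk $D$ under the correct prior is
$$\delta^*(D)=\sqrt{2V\,R(D)}.$$
Here $V$ is the sampling variance of the gap within one cell and $R$ is a rate–distortion function (Theorem 2). The frontier does not shrink as cells are added. It applies even when there are no true differences between groups.

Third, the trade-off is due to transparency. For bounded means, we construct a case-specific algorithm under which the excess disparity of every open-minded decision-maker vanishes, while a decision-maker with the correct prior attains the full-information risk (Theorem 3). We also bound the error of all other open-minded decision-makers. The algorithm never observes beliefs or decisions. It supplies comparison cases in such a way that Bayesian updating itself detects and offsets a bias in the decision-maker's own decisions.

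These results add to the impossibility theorems of algorithmic fairness (Kleinberg et al., 2017; Chouldechova, 2017; Morgan and Pass, 2019) and to work on fairness–accuracy frontiers (Liang et al., 2021). We discuss these connections at the end of the article.

Section 2 sets up the model, Section 3 works through an example, and Section 4 states the main results. Sections 5 and 6 cover implications and extensions, Section 7 reviews the literature, and Section 8 concludes. Proofs are in the appendix.

## 2 Setup

An instance has a covariate $x\in\{1,\dots,K\}$ and a group $g\in\{0,1\}$. Its label is $\mathcal N(\mu(x,g),\sigma^2)$ with known $\sigma>0$. The means lie in a known range $\Theta$, which is either $\mathbb R$ or $[-1,1]$.

The training data contain $m_g\ge1$ independent labels from each cell $(x,g)$. The cell averages are the group-aware predictions of GMS,
$$\hat f_+(x,g)\sim\mathcal N(\mu(x,g),s_g^2),\qquad s_g^2=\sigma^2/m_g,\qquad V=s_0^2+s_1^2 .$$
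We write $\mu_x=(\mu(x,0),\mu(x,1))$ and $F_x=(\hat f_+(x,0),\hat f_+(x,1))$. The vector $F=(F_x)_x$ is sufficient for $\mu$. Limits are taken as $K\to\infty$ with $s_0,s_1$ fixed.

An *algorithm* is a possibly randomized map from $F$ to reports $M_{x,g}$, one for each instance, with values in a standard Borel space. The decision-maker knows the algorithm and has a belief $\pi$ on $\Theta^{2K}$ with finite first moments. As in GMS, she uses only the report for the instance at hand and decides
$$\hat d(x,g)=\mathrm E_\pi[\mu(x,g)\mid M_{x,g}].$$

**Definition 1 (Transparency).** An algorithm is *transparent* if $M_{x,g}=M$ is the same for all instances.

Publishing a fitted model, a table of scores, or the data is transparent. So is any system in which the decision-maker sees the reports for all instances before deciding.

For a rule $d$, let $\Delta_d(x)=d(x,1)-d(x,0)$ and $\bar\Delta_d=\frac1K\sum_x\Delta_d(x)$. The *excess disparity* and the (excess) *risk* are
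$$\mathcal E=\bar\Delta_{\hat d}-\bar\Delta_\mu,\qquad \frac1{2K}\sum_{x,g}\big(\hat d(x,g)-\mu(x,g)\big)^2 .$$
When the groups do not differ, $\mathcal E$ is simply the average disparity of decisions. The training gap $\hat\Delta=\bar\Delta_{\hat f_+}$ estimates $\bar\Delta_\mu$ with standard error $\sqrt{V/K}$.

The true means are drawn from a *correct prior* $\pi_0$. The decision-maker's belief may reflect experience with the population, so we allow $\pi$ to depend measurably on $\mu$. It does not depend on the training noise or on the algorithm's randomization. Fix $\alpha\in(0,1)$.

**Assumption 1 (Open-minded beliefs).** The belief satisfies $\pi\ge\alpha\pi_0$ as measures.

A restriction of this kind is needed because no report moves a dogmatic belief. One open-minded belief plays a special role. Define $\mu^\delta$ by
$$\mu^\delta(x,1)=\mu(x,1)+\delta s_1^2/V,\qquad \mu^\delta(x,0)=\mu(x,0)-\delta s_0^2/V .$$
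This view overstates every group gap by $\delta$. The *$\delta$-biased expert* puts weight $\alpha$ on $\pi_0$ and weight $1-\alpha$ on the point $\mu^\delta$. Let $\delta_{\max}$ be the supremum of those $\delta\ge0$ for which $\mu^\delta\in\Theta^{2K}$ almost surely. It is infinite when $\Theta=\mathbb R$.

Our asymptotic results use a product prior.

**Assumption 2 (Independent cells).** Under $\pi_0$, the pairs $\mu_x$ are i.i.d. from a law $\nu$ on $\Theta^2$ with finite second moments.

The two coordinates of $\mu_x$ may be dependent, and may even be equal.

**Definition 2 (Guarantees).** A sequence of algorithms *has risk at most $D$* if the expected risk of the decision-maker with belief $\pi_0$ has limit superior at most $D$. It *has excess disparity at most $\delta$* if $\mathrm P(|\mathcal E|>\delta+\varepsilon)\to0$ for every $\varepsilon>0$, uniformly over open-minded beliefs.

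## 3 Illustration in a simple example

Let $\Theta=\mathbb R$ and $s_0=s_1=s$, and let all means be independent $\mathcal N(0,\tau^2)$ under $\pi_0$. Automation faces no trade-off here. The posterior mean given $F$ minimizes expected risk, and its excess disparity is of order $K^{-1/2}$. Assistance behaves differently.

**Remark 1 (More evidence, more disparity).** Consider the $\delta$-biased expert with $\delta>0$, and let $\delta_F=2s\sqrt{\log(1+\tau^2/s^2)}$.

1. If the algorithm publishes only $\hat\Delta$, then $\mathcal E\to0$ in probability.
2. If it publishes all of $\hat f_+$, then $\mathcal E\to\delta$ in probability when $\delta<\delta_F$, and $\mathcal E\to0$ when $\delta>\delta_F$.

The second report contains the first, and it shows that the expert's gap is wrong by a diverging number of standard errors. But it also shows that her view predicts the variation across cells far better than $\pi_0$ does. Both pieces of evidence grow linearly in $K$, and the second prevails when $\delta<\delta_F$. For $s=\tau$, a bias of up to $1.66$ standard deviations of the cell means survives, however many cells there are.

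## 4 Main results

We first bound what any transparent algorithm can achieve, then show that the bound is sharp, and finally drop transparency.

### 4.1 Accuracy protects bias

**Theorem 1 (Bias survival).** *Take any $\pi_0$, any transparent algorithm, $0<\delta<\delta_{\max}$, and $\eta\in(0,1)$. Let $A$ be an event in $(\mu,M)$ that would have probability at most $e^{-H}$ if $\mu$ and $M$ were drawn independently from their marginal laws. Put*
$$H'=H-\log\frac{\alpha}{(1-\alpha)\eta},\qquad z=\frac{\delta}{\sqrt{V/K}},$$
*and suppose that $z^2\le2H'$. Then, with probability at least*
$$\mathrm P(A)-\exp\Big(-\tfrac12\big(\sqrt{2H'}-z\big)^2\Big),$$
*the $\delta$-biased expert gives posterior probability at least $1-\eta$ to $\mu^\delta$.*

For $\Theta=[-1,1]$, her disparity is then within $4\eta$ of $\Delta_\mu(x)+\delta$ at every $x$.

To connect the theorem to accuracy, suppose that the report locates $\mu$ within some distance, and that every ball of that radius has $\pi_0$-probability at most $e^{-H}$. We can then take $A$ to be the event that the report succeeds. The more accurate the report, the larger the bias that survives.

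### 4.2 The frontier of transparent algorithms

Under Assumption 2, define
$$R(D)=\inf\Big\{I(\mu_x;\hat\mu_x):\ \hat\mu_x\text{ is a randomized function of }F_x,\ \ \tfrac12\mathrm E|\hat\mu_x-\mu_x|^2\le D\Big\},$$
where $I$ is mutual information in nats. The risks with full information and with no information are
$$D_{\min}=\tfrac12\mathrm E\big|\mu_x-\mathrm E[\mu_x\mid F_x]\big|^2,\qquad D_{\max}=\tfrac12\mathrm E|\mu_x-\mathrm E\mu_x|^2 .$$

**Theorem 2 (Fairness–accuracy frontier).** *Suppose that Assumption 2 holds. Let $D>D_{\min}$ and $\delta^*(D)=\sqrt{2VR(D)}$.*

1. *Some sequence of transparent algorithms has risk at most $D$ and excess disparity at most $\delta^*(D)$.*
2. *Take any sequence of transparent algorithms with risk at most $D$, and any $0<\delta<\min\{\delta^*(D),\delta_{\max}\}$. For the $\delta$-biased expert and every $\varepsilon>0$,*
$$\liminf_{K\to\infty}\mathrm P(|\mathcal E-\delta|\le\varepsilon)>0 .$$

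*Hence $\delta^*(D)$ is the smallest attainable excess disparity whenever $\delta^*(D)\le\delta_{\max}$, and in particular whenever $\Theta=\mathbb R$.*

The frontier does not depend on $\alpha$. It is attained by publishing the training gap together with a noisy score for each cell. In the example,
$$\delta^*(D)=2s\sqrt{\log(\tau^2/D)},\qquad \frac{s^2\tau^2}{s^2+\tau^2}<D\le\tau^2 .$$
The two reports in Remark 1 lie at the ends of this curve.

### 4.3 Case-specific reports remove the trade-off

Showing one prediction at a time limits the evidence that can confirm a biased view. It also creates a new problem. Decisions now rest on different information, so they need not average to the decision-maker's belief about the average.

For example, let $\mu\equiv0$. Suppose that the decision-maker knows the means in group 0. In group 1, she believes that a random two thirds of the cells have mean $1/2$ and that the rest have mean $-1$. She is certain, correctly, that the average gap is zero. Yet when she sees $\hat f_+(x,1)$ and $s_1$ is small, she nearly always concludes that the mean is $1/2$. Her disparity is close to $1/2$, because she always expects the offsetting cases to be elsewhere.

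The next theorem solves both problems. Write $\bar\mu(g)=\frac1K\sum_x\mu(x,g)$ and $I_F=I(\mu_x;F_x)$.

**Theorem 3 (Fair and accurate assistance).** *Let $\Theta=[-1,1]$ and $\varepsilon>0$. There are $\lambda>0$ and a sequence of algorithms, depending only on $(\varepsilon,\alpha,s_0,s_1)$, with the following properties.*

1. *$\mathrm P(|\mathcal E|>\varepsilon\mid\mu)\to0$, uniformly over all $\mu$ and all beliefs that, for each $g$, give probability at least $\alpha$ to the group average lying within $\lambda$ of $\bar\mu(g)$. Under Assumption 2, also $\mathrm P(|\mathcal E|>\varepsilon)\to0$ uniformly over open-minded beliefs.*
2. *Under Assumption 2, the sequence has risk at most $D_{\min}+\varepsilon$.*
3. *Under Assumption 2, for all large $K$, every open-minded belief and each group satisfy*
$$\frac1K\sum_x\mathrm E\big|\hat d(x,g)-\mu(x,g)\big|\le2s_g\big(1+\sqrt{2I_F+2}\big)+\varepsilon .$$

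Part 3 shows that fairness is not obtained by making biased decision-makers ignore the machine. For $s_0=s_1=s\to0$, the bound is $O(s\sqrt{\log(1/s)})+\varepsilon$. For comparison, under full disclosure Theorem 1 yields experts with error arbitrarily close to $s\sqrt{I_F}$, range permitting.

**The algorithm.** The parameters are $\lambda\in(0,1)$, an integer $N$, a width $U$, list sizes $T_0,\dots,T_N$, and a noise level $\gamma$. None depends on $K$. For an instance $(x,g)$, write $s=s_g$ and $y_j=\hat f_+(j,g)$, and let $e_g\in\mathbb R^2$ be the unit vector for group $g$. Randomization is independent across instances.

1. Draw $Z_{-N},\dots,Z_N$ independently and uniformly from $[0,U]$. Draw a hidden *mode* $k\in\{-N,\dots,N\}$ with probability $w_k$. Here $w_k$ is proportional to $e^{-Z_k}$, with an additional factor $2Ne^U/\lambda$ for $k=0$. Thus $w_0\ge1-\lambda$.
2. For $r=0,\dots,N$, set
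$$a_{kr}=\lambda\operatorname{sgn}(k)\,\mathbf 1\{1\le r\le|k|\},\qquad c_{kr}=\lambda\operatorname{sgn}(k)\min\{(r-1)_+,|k|\}.$$
Form *list* $r$ by independently including each covariate $j$ a Poisson number of times, with mean $(T_r/K)\exp(a_{kr}y_j-a_{kr}^2s^2/2)$. Display it with the score $F_j+s^2(c_{kr}-a_{kr})e_g$.
3. Report $Z$, the lists, the noisy average $h=\frac1K\sum_jy_j+\mathcal N(0,\gamma^2)$, and the current score $F_x+s^2k\lambda e_g$.

With probability at least $1-\lambda$, the report contains unaltered predictions for the current case and for randomly chosen comparison cases. The rare modes matter through their effect on inference.

Suppose that the decision-maker rates typical cases above her own estimate of the group average. The first list then looks to her like a favorable selection. She infers a positive mode, in which scores are inflated, and she discounts them. If her ratings remain too high, the second list also looks selected, and she discounts further. She settles on a mode in which her ratings have the right average.

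### 4.4 A trilemma

Call a sequence of algorithms *fair* if it has excess disparity at most zero, and *efficient* if it has risk at most $D_{\min}$.

**Corollary 1 (Two out of three).** *Let $\Theta=[-1,1]$, and let Assumption 2 hold with $\nu$ supported on a compact subset of $(-1,1)^2$ and not a point mass. Any two of fairness, efficiency, and transparency can be achieved together. No fair and transparent sequence has risk at most $D$ for any $D<D_{\max}$.*

## 5 Implications

### 5.1 Use of protected characteristics

GMS give a reason to include group information in predictions. Theorem 2 shows the limit of that remedy, since it covers algorithms that use group membership freely and announce the average gap. The two findings are consistent: in the example, $\delta_F\to0$ as the number of observations per cell grows.

The burden of the trade-off is uneven. With $n_g=Km_g$ observations in group $g$, the surviving bias in Theorem 1 is about
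$$\sqrt{2H\,(\sigma^2/n_0+\sigma^2/n_1)}.$$
The variance is dominated by the smaller group, which also bears most of the error in $\mu^\delta$. But $H$ counts all information in the report. Publishing details about the majority can therefore sustain a stereotype about the minority.

### 5.2 Fairness in context

The disparities in Theorem 2 cannot be detected by checking the predictions for bias. In Remark 1, the published predictions are unbiased in every cell. What matters is how much of the model the decision-maker sees at once.

This is a statement about disclosure to the decision-maker. It places no limit on disclosure to auditors, and the rule generating the reports in Theorem 3 is public.

## 6 Extensions

### 6.1 Imperfect expertise

Our biased expert knows the means exactly, up to her bias. The trade-off persists for experts with the independent Normal views of the GMS example.

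In the setting of Section 3, write $\mu=\beta+\zeta$. All coordinates of $\beta$ and $\zeta$ are independent centered Normals, with variances $\tau^2-\omega^2$ and $\omega^2$ respectively, where $0<\omega<\tau$. The expert knows only $\beta$, and her belief is $\alpha\pi_0+(1-\alpha)\mathcal N(\beta^\delta,\omega^2\mathrm{Id})$.

**Proposition 1 (Imperfect experts).** *Let $D<\tau^2$ and*
$$J=-\log\big(1-(1-\omega^2/\tau^2)(1-D/\tau^2)\big),\qquad 0<\delta<2\sqrt{(s^2+\omega^2)J}.$$
*For every sequence of transparent algorithms with risk at most $D$ and every $\varepsilon>0$, this expert satisfies*
$$\liminf_{K\to\infty}\mathrm P\Big(\mathcal E\ge\frac{s^2}{s^2+\omega^2}\,\delta-\varepsilon\Big)>0 .$$

### 6.2 Simpler reports and other notions of fairness

Theorem 3 establishes what is possible in the model, and we do not propose it for deployment. Its lists are very long. It relies on exact Bayesian reasoning about rare modes, and on the GMS assumption that reports are not pooled across instances. Our fairness guarantees also concern average disparities in continuous decisions. We do not treat threshold decisions, biased preferences, or biased labels.

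## 7 Related literature

The model is due to GMS, who also ask how transparency and more complex algorithms would affect their conclusions. Morgan and Pass (2019) show that fairness of a classifier conflicts with fairness of a rational user outside trivial settings. Ge, Bastani, and Bastani (2023) characterize recommendations that never reduce fairness under any pattern of compliance, and find conflicts with accuracy. Liang, Lu, Mu, and Okumura (2021) characterize the frontier of group error rates for a known population distribution, including when inputs can be garbled. Our frontier arises instead from unknown beliefs and sampling noise, and it is absent under automation.

We follow Andrews and Shapiro (2021) in treating a statistic as a report to an audience with diverse priors. Kamenica and Gentzkow (2011), Alonso and Câmara (2016), and Galperti (2019) design information for a receiver whose beliefs are known. Schwartzstein and Sunderam (2021) and Ba (2021) study how wrong models win or persist by fitting the data.

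The mechanism in Remark 1 is a high-dimensional form of Lindley's (1957) paradox. Robins and Ritov (1997) and Ritov, Bickel, Gamst, and Kleijn (2014) show that Bayesian estimates of simple functionals can fail in high dimensions. Relative to this work, we optimize over everything the Bayesian could be shown, identify the least failure compatible with a given accuracy, and show how case-specific reports avoid it.

Several tools in the proofs are classical. Open-minded beliefs form a contamination class (Berger and Berliner, 1986). Theorem 2 combines the testing argument of Schwartz (1965) with the converse argument of rate–distortion theory (Cover and Thomas, 2006). Stabilizing a maximizer by random perturbation, as we do with $Z$, is familiar from online learning (Kalai and Vempala, 2005). Correcting a predictor until it passes an audit of group averages is the idea behind the algorithms of Hébert-Johnson et al. (2018). In our construction, the audit and the correction take place within the decision-maker's posterior.

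## 8 Conclusion

With many cells and limited data in each, an accurate public report can confirm an expert's knowledge and thereby protect her bias. In the model studied here, the cost is given by a rate–distortion function, and for bounded means it can be avoided by case-specific reports. The fairness of machine-assisted decisions thus depends on how information is divided among decisions, as well as on what the machine has learned.

# Appendix

Throughout, $\mu$ is the true mean vector and $\mu'$ is the variable over which a belief ranges. For an expert, $q$ denotes the posterior weight of the component $\pi_0$. Under a transparent algorithm and Assumption 2, the $\delta$-biased expert has
$$\mathcal E=(1-q)\delta+q\big(\mathrm E_{\pi_0}[\bar\Delta_{\mu'}\mid M]-\bar\Delta_\mu\big)=(1-q)\delta+o_P(1),\tag{1}$$
because the last bracket has second moment at most $\mathrm{Var}(\bar\Delta_\mu)=O(1/K)$.

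## A Solution for the example

**Proof of Remark 1.** The training gap is $\mathcal N(\bar\Delta_\mu+\delta,2s^2/K)$ under $\mu^\delta$ and $\mathcal N(0,2(s^2+\tau^2)/K)$ under $\pi_0$. In truth, $\hat\Delta$ and $\bar\Delta_\mu$ are $O_P(K^{-1/2})$. The log Bayes factor for $\mu^\delta$ is therefore $-K\delta^2/(4s^2)+O_P(\sqrt K)$, and $q\to1$.

Given all of $F$, the log Bayes factor is
$$K\log\frac{s^2+\tau^2}{s^2}-\frac{|F-\mu^\delta|^2}{2s^2}+\frac{|F|^2}{2(s^2+\tau^2)}=K\,\frac{\delta_F^2-\delta^2}{4s^2}+O_P(\sqrt K).$$
Both claims now follow from (1). ∎

**The frontier.** The Gaussian rate–distortion bound states that estimating $n$ independent $\mathcal N(0,\tau^2)$ variables with average squared error $D\le\tau^2$ requires mutual information at least $\frac n2\log(\tau^2/D)$ (Cover and Thomas, 2006, Chapter 10). Thus $R(D)\ge\log(\tau^2/D)$. Equality is attained by adding independent Normal noise to $F_x$ until the posterior variance is $D$, and taking the posterior mean.

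## B Proofs for transparent algorithms

Let $P_\mu$ be the law of $M$ given $\mu$. These laws are mutually absolutely continuous, since the laws of $F$ are. Write $p_\mu$ for their densities with respect to a common measure, and set $p_\pi=\int p_{\mu'}\,d\pi$. The information density $\iota=\log(p_\mu(M)/p_{\pi_0}(M))$ satisfies $\mathrm E\iota=I(\mu;M)$.

**Lemma 1.** *Suppose that $dP/dQ=\exp(z\xi-z^2/2)$, where $z>0$ and $\xi$ is standard Normal under $Q$. If $t\ge z$ and $Q(E)\le e^{-t^2/2}$, then $P(E)\le e^{-(t-z)^2/2}$.*

*Proof.* The case $t=z$ is trivial. Otherwise, Hölder's inequality with exponent $p=t/z$ gives $P(E)\le e^{(p-1)z^2/2}Q(E)^{1-1/p}\le e^{-(t-z)^2/2}$. ∎

**Proof of Theorem 1.** Let $P$ be the true law of $(\mu,F,M)$. Let $Q$ be its law when $F$ is generated from $\mu^\delta$ instead. The squared length of this shift, in noise units, is
$$K\sum_g(\delta s_g^2/V)^2/s_g^2=K\delta^2/V=z^2,$$
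so Lemma 1 applies to $P$ and $Q$.

By Bayes' rule, $q=\alpha p_{\pi_0}/(\alpha p_{\pi_0}+(1-\alpha)p_{\mu^\delta})$. On $\{q>\eta\}$ we thus have $p_{\mu^\delta}\le\frac{\alpha}{(1-\alpha)\eta}\,p_{\pi_0}$. Integrating over $A$ gives $Q(A\cap\{q>\eta\})\le e^{-H'}$. Apply Lemma 1 with $t=\sqrt{2H'}$. ∎

**Proof of Theorem 2, part 1.** Write $\delta^*=\delta^*(D)$ and fix $\varepsilon>0$. Choose a randomized estimate with risk at most $D$ and $I(\mu_x;\hat\mu_x)<(\delta^*+\varepsilon)^2/(2V)$. Apply it independently to each $F_x$. Publish $M=(\hat\mu,h)$, where $h$ is $\hat\Delta$ rounded to a multiple of $K^{-1/2}$. The risk under $\pi_0$ is at most $D$, since the decision-maker could use $\hat\mu$.

Because $h$ is discrete,
$$\iota\le\sum_x\iota_x-\log p_{\pi_0}(h\mid\hat\mu),$$
where the $\iota_x$ are the i.i.d. information densities of $(\mu_x,\hat\mu_x)$. The term $-\log p_{\pi_0}(h\mid\hat\mu)$ is nonnegative, with expectation at most the entropy of $h$. This entropy is bounded, since $\sqrt Kh$ is integer-valued with bounded variance. By the law of large numbers, $\mathrm P(\iota>H)\to0$ for $H=K(\delta^*+\varepsilon)^2/(2V)$.

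Given $\mu$, let $A$ be the set of reports with $\iota\le H$ and $|h-\bar\Delta_\mu|\le\varepsilon$. Then $\mathrm P(M\in A)\to1$. On $A$, every open-minded belief satisfies $p_\mu\le e^Hp_\pi/\alpha$.

Put $t(\mu')=|\bar\Delta_{\mu'}-\bar\Delta_\mu|$. If $K^{-1/2}\le\varepsilon$ and $t>2\varepsilon$, then $P_{\mu'}(A)\le2e^{-K(t-2\varepsilon)^2/(2V)}$. Therefore
$$\begin{aligned}\int_A\mathrm E_\pi\big[t\,\mathbf 1\{t>\delta^*+4\varepsilon\}\mid M\big]\,dP_\mu&\le\frac{e^H}\alpha\int_{t>\delta^*+4\varepsilon}t\,P_{\mu'}(A)\,d\pi\\&\le\frac{2e^H}\alpha\sup_{t>\delta^*+4\varepsilon}t\,e^{-K(t-2\varepsilon)^2/(2V)}\to0 .\end{aligned}$$
Transparency gives $|\mathcal E|\le\mathrm E_\pi[t\mid M]$. So $|\mathcal E|\le\delta^*+4\varepsilon+o_P(1)$, uniformly over open-minded beliefs. Letting $\varepsilon\to0$ slowly with $K$ proves the claim. ∎

**Proof of Theorem 2, part 2.** The function $R$ is finite and nonincreasing on $[D_{\min},\infty)$. It is convex because mutual information is convex in the channel. Hence it is continuous at $D>D_{\min}$.

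By independence of cells, $\mathrm E_{\pi_0}[\mu_x\mid M]$ is a randomized function of $F_x$. Let $D_x$ be its risk. Then
$$I(\mu;M)\ge\sum_xI(\mu_x;M)\ge\sum_xR(D_x)\ge KR\Big(\frac1K\sum_xD_x\Big),$$
so $\liminf\mathrm E\iota/K\ge R(D)$.

Choose $\delta_1\in(\delta,\delta^*(D))$. Set $H=K\delta_1^2/(2V)$ and $A=\{\iota\ge H\}$. We claim that $\liminf\mathrm P(A)>0$. Let $\iota_F$ be the information density of $(\mu,F)$. Weighting by $e^{-\iota_F}$ makes $\mu$ independent of $(F,M)$, so $\mathrm Ee^{\iota-\iota_F}=1$ and $\mathrm E(\iota-\iota_F)_+\le1$. Thus
$$\frac{\mathrm E\iota}K\le\frac{\delta_1^2}{2V}+\mathrm E\Big[\frac{|\iota_F|}K\mathbf 1_A\Big]+\frac1K .$$
The variables $\iota_F/K$ are averages of i.i.d. integrable variables, so they are uniformly integrable. If $\mathrm P(A)\to0$ along a subsequence, we would obtain $R(D)\le\delta_1^2/(2V)$, contradicting the choice of $\delta_1$.

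Under independence of $\mu$ and $M$, the event $A$ has probability $\mathrm E[e^{-\iota}\mathbf 1_A]\le e^{-H}$. Apply Theorem 1 with $\eta=1/K$. Since $\sqrt{2H'}-z\to\infty$, its proof gives $\liminf\mathrm P(q\le1/K)>0$. The claim follows from (1). ∎

**Proof of Proposition 1.** Let $\rho=1-\omega^2/\tau^2$. Since $\mathrm E[\beta\mid M]=\rho\,\mathrm E[\mu\mid M]$, the average squared error in estimating $\beta$ is asymptotically at most
$$\rho\tau^2-\rho^2(\tau^2-D)=\rho\tau^2e^{-J}.$$
The Gaussian rate–distortion bound gives $\liminf I(\beta;M)/K\ge J$.

Given $\beta$, the data are $\mathcal N(\beta,(s^2+\omega^2)\mathrm{Id})$. Under the expert's view $\pi_1=\mathcal N(\beta^\delta,\omega^2\mathrm{Id})$, their mean is $\beta^\delta$ instead. The preceding proof, with $\beta$ in place of $\mu$ and $V'=2(s^2+\omega^2)$ in place of $V$, shows that $\liminf\mathrm P(q\le1/K)>0$.

It remains to bound updating within $\pi_1$. With $\kappa=\omega^2/(s^2+\omega^2)$,
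$$\mathrm E_{\pi_1}[\bar\Delta_{\mu'}\mid M]=\bar\Delta_\beta+\delta+\kappa\,\Xi,\qquad\Xi=\mathrm E_{\pi_1}[\hat\Delta-\bar\Delta_\beta-\delta\mid M].$$
Under $\pi_1$, the variable $\Xi$ is a conditional expectation of a $\mathcal N(0,V'/K)$ variable. By Jensen's and Chernoff's inequalities, the event $\{\Xi\le-\delta-\varepsilon\}$ has probability at most $e^{-K(\delta+\varepsilon)^2/(2V')}$ under $\pi_1$. By Lemma 1, its true probability is at most $e^{-K\varepsilon^2/(2V')}$.

Finally, $\bar\Delta_\beta-\bar\Delta_\mu=o_P(1)$. So $\mathcal E\ge(1-\kappa)\delta-\kappa\varepsilon-o_P(1)$ on $\{q\le1/K\}$, and $\kappa<1$. ∎

## C Proofs for case-specific algorithms

We use three standard facts.

- **Mecke formula** (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\xi$ with finite intensity $\Lambda$ and bounded or nonnegative $f$, we have $\mathrm E\sum_{v\in\xi}f(v,\xi)=\int\mathrm Ef(v,\xi\cup\{v\})\,\Lambda(dv)$.
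- **Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $G$ is a function of independent variables and $G^{(j)}$ results from resampling the $j$th, then $\mathrm{Var}\,G\le\frac12\sum_j\mathrm E(G-G^{(j)})^2$.
- **Gibbs inequality.** If $\Pi\propto e^{-\Phi-\Psi}\pi$ with $\Phi$ bounded and $\sup\Psi-\inf\Psi\le\Omega$, then nonnegativity of $\mathrm{KL}(\Pi\|\pi)$ gives
$$\mathrm E_\Pi\Phi\le-\log\int e^{-\Phi}d\pi+\Omega .\tag{2}$$

### Proof of Theorem 3

Fix a group $g$. Write $\theta_x=\mu(x,g)$ and $\bar\theta=\bar\mu(g)$, and define $\theta'_x,\bar\theta'$ likewise from $\mu'$. Let $\varphi$ be the density of $\mathcal N(0,\mathrm{diag}(s_0^2,s_1^2))$.

Given $\lambda$, we choose the parameters in the order $N,U,T_N,\dots,T_1,T_0,\gamma$, and then let $K\to\infty$. Constants $C$ depend only on $s_0,s_1$. Constants $C_N$ may also depend on $N$ and $\lambda$. The constants in $O(\lambda)$ are absolute. Steps 1–5 are conditional on $\mu$ and uniform in $\mu$ and $\pi$.

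**Step 1: A limit experiment.** Consider the experiment in which $Z$ and $k$ are drawn as in the algorithm and, given $(\mu,k)$, the following are independent:

- $h\sim\mathcal N(\bar\theta,\gamma^2)$;
- for each $r$, a Poisson process of entries $(j,u)$ with intensity $(T_r/K)\,e^{a_{kr}\theta_j}\varphi(u-\mu_j-s^2c_{kr}e_g)$;
- a current score with density $\varphi(u-\mu_x-s^2k\lambda e_g)$.

Call a report *$L$-regular* if it has at most $L$ entries, its displayed covariates (including the current one) are distinct, and $h$ and all scores are bounded by $L$. We claim that, on such reports, the ratio of the actual density to the density in the limit experiment tends to one, uniformly in $\mu$, $k$, and the report.

Given $k$, the scores determine $F_j$ at each displayed covariate. The identity
$$e^{ay_j-a^2s^2/2}\varphi(F_j-\mu_j)=e^{a\theta_j}\varphi(F_j-\mu_j-as^2e_g)$$
shows that these covariates contribute the same factors to both densities. Up to a common constant, the remaining factor in the actual density is the expectation, over the undisplayed $F_j$, of
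$$\exp\Big(-\frac{(h-\frac1K\sum_jy_j)^2}{2\gamma^2}-\sum_r\frac{T_r}K\sum_je^{a_{kr}y_j-a_{kr}^2s^2/2}\Big).$$
In the limit experiment, the averages over $j$ are replaced by $\bar\theta$ and $\frac1K\sum_je^{a_{kr}\theta_j}$. Each replacement has $L^2$ error $O(K^{-1/2})$, uniformly. The expression is Lipschitz in the averages, and its value after replacement is bounded away from zero. This proves the claim.

In the limit experiment, the probability of an $L$-regular report tends uniformly to one as $K\to\infty$ and then $L\to\infty$. So the two laws of the report differ by $o(1)$ in total variation. On $L$-regular reports, the two posterior means differ by $o(1)$ for every belief. We may therefore compute expected decisions and expected absolute errors in the limit experiment.

At a further cost of $O(\lambda)$, we evaluate these expectations with the true mode set to zero, leaving the decision rule unchanged. To average over cases, we take $x$ uniform. Let $Q$ be the law of $(x,u)$ with $x$ uniform and $u\sim\varphi(\cdot-\mu_x)$. Then list $r$ is Poisson with intensity $T_rQ$, the current case has law $Q$, and these, $h$, and $Z$ are independent.

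**Step 2: The decision-maker settles on one mode.** Let $\ell_k(\mu')$ be the likelihood of $h$ and the lists in mode $k$. Define
$$S_k=\log w_k+\log\int\ell_k\,d\pi,\qquad\Pi_k\propto\ell_k\,\pi,\qquad k^*=\arg\max_kS_k,$$
and
$$d_k^t(x,u)=\frac{\int\theta'_x\,e^{t\theta'_x}\varphi(u-\mu'_x)\,d\Pi_k}{\int e^{t\theta'_x}\varphi(u-\mu'_x)\,d\Pi_k}.$$
The derivative in $t$ is the variance of a variable in $[-1,1]$. Hence $d_k^t$ is nondecreasing and 1-Lipschitz in $t$.

Conditional on mode $k$, the decision for the current case is $d_k^{-k\lambda}(x,u)$. If $(x,u)$ were instead added to list $r$, the posterior mean of $\theta'_x$ in mode $k$ would be $d_k^{a_{kr}-c_{kr}}(x,u)$.

Observing $(x,u)$, either as a list entry or as the current case, changes each difference $S_k-S_{k'}$ by at most $C_N(1+|u|)$. Indeed, this bound holds for the log ratio of the two likelihood factors at every $\mu'$.

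For $k\ne k'$, conditional on everything but $Z_k$, the difference $S_k-S_{k'}$ is uniform on an interval of length $U$. We can therefore choose $U$ so that, outside an event of probability $\lambda/(2N+1)$, all these differences exceed $C_N(1+|u|)+\log(2N/\lambda)$ in absolute value.

Outside that event, adding $(x,u)$ to any list leaves $k^*$ unchanged. Also, given the whole report, $k^*$ has posterior probability at least $1-\lambda$. Writing $\Pi=\Pi_{k^*}$ and $d^t=d^t_{k^*}$, we obtain
$$\mathrm E\big|\hat d(x,g)-d^{-k^*\lambda}(x,u)\big|=O(\lambda).\tag{3}$$

**Step 3: In that mode, decisions average to beliefs.** Define
$$b(t)=\int d^t\,dQ-\mathrm E_\Pi\bar\theta' .$$
We show that every function $\varsigma$ from modes to $\{-1,0,1\}$ satisfies
$$\mathrm E\big[\varsigma(k^*)\,b(-k^*\lambda)\big]\le5\lambda .\tag{4}$$
By summing over $k$, it suffices to show, for each $k$ and each sign $\varsigma=\pm1$, that
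$$\varsigma\,\mathrm E\big[b(-k\lambda)\mathbf 1\{k^*=k\}\big]\le3\lambda\,\mathrm P(k^*=k)+\frac{2\lambda}{2N+1}.\tag{5}$$

*Case $|k+\varsigma|>N$.* Let $m_x=\mathrm E_\Pi\theta'_x$. Markov's inequality for $\theta'_x+1$ gives $\Pi(\theta'_x\le m_x+\lambda)\ge\lambda/3$. The values of $\varphi(u-\cdot)$ on $\Theta^2$ differ by a factor of at most $e^{C(1+|u|)}$. Comparing the weights of $\{\theta'_x>m_x+2\lambda\}$ and $\{\theta'_x\le m_x+\lambda\}$ yields
$$d^{-N\lambda}(x,u)\le m_x+2\lambda+2\min\Big\{1,\frac3\lambda e^{C(1+|u|)-N\lambda^2}\Big\}.$$
Choose $N$ so that the last term has $Q$-integral at most $\lambda$ for all $\mu$. This choice involves no other parameter. Then $b(-N\lambda)\le3\lambda$, and symmetrically $b(N\lambda)\ge-3\lambda$. This gives (5).

*Case $|k+\varsigma|\le N$.* Let $k'=k+\varsigma$ and $r=\max\{|k|,|k'|\}$. The two modes agree on the lists before $r$. On list $r$, we have $c_{k'r}=c_{kr}$ and $a_{k'r}-a_{kr}=\varsigma\lambda$, and one of $a_{kr},a_{k'r}$ is zero. Since $|e^v-1-v|\le v^2$ for $|v|\le1$,
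$$\log\frac{w_{k'}\ell_{k'}(\mu')}{w_k\ell_k(\mu')}\ge\varsigma\lambda\Big(\sum_{(j,u)\in\text{list }r}\theta'_j-T_r\bar\theta'\Big)-\lambda^2T_r-\Gamma_r,$$
where
$$\Gamma_r=2U+\log\frac{2N}\lambda+C_N\sum_{i>r}\Big(T_i+\sum_{(j,u)\in\text{list }i}(1+|u|)\Big).$$
By Jensen's inequality, the $\Pi_k$-expectation of the left side is at most $S_{k'}-S_k$. This is nonpositive on $\{k^*=k\}$. On that event, therefore,
$$\varsigma\Big(\frac1{T_r}\sum_{(j,u)\in\text{list }r}\mathrm E_{\Pi_k}\theta'_j-\mathrm E_{\Pi_k}\bar\theta'\Big)\le\lambda+\frac{\Gamma_r}{\lambda T_r}.\tag{6}$$
Since $\Gamma_r$ involves only later lists, we can choose $T_N,\dots,T_1$ in turn so that $\mathrm E\Gamma_r/(\lambda T_r)\le\lambda/(2N+1)$.

Let $k^+$ be the maximizing mode after an independent draw $(x,u)\sim Q$ is added to list $r$. The Mecke formula gives
$$\mathrm E\Big[\frac{\mathbf 1\{k^*=k\}}{T_r}\sum_{(j,u)\in\text{list }r}\mathrm E_{\Pi_k}\theta'_j\Big]=\mathrm E\Big[\mathbf 1\{k^+=k\}\,d_k^{a_{kr}-c_{kr}}(x,u)\Big].$$
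By Step 2, replacing $k^+$ with $k^*$ costs at most $\lambda/(2N+1)$. Since $|k|\in\{r-1,r\}$, we have $|a_{kr}-c_{kr}+k\lambda|\le2\lambda$. Replacing the superscript with $-k\lambda$ thus costs at most $2\lambda\,\mathrm P(k^*=k)$. Taking expectations in (6) on $\{k^*=k\}$ proves (5), and hence (4).

**Step 4: Beliefs about the average are correct.** Suppose that
$$\pi(|\bar\theta'-\bar\theta|\le\lambda)\ge\alpha/2 .\tag{7}$$
Apply (2) with $\Phi=(h-\bar\theta')^2/(2\gamma^2)$ and with $\Psi$ the negative log-likelihood of the lists. In every mode, the oscillation of $\Psi$ is at most
$$\Omega=C_N\sum_{r\ge0}\Big(T_r+\sum_{(j,u)\in\text{list }r}(1+|u|)\Big).$$
By (7), $-\log\int e^{-\Phi}d\pi\le\log(2/\alpha)+(|h-\bar\theta|+\lambda)^2/(2\gamma^2)$. Thus
$$\mathrm E_\Pi|h-\bar\theta'|\le|h-\bar\theta|+\lambda+\gamma\sqrt{2\Omega+2\log(2/\alpha)} .$$
We have $\mathrm E|h-\bar\theta|\le\gamma$, and $\mathrm E\Omega$ is bounded independently of $\gamma$ and $K$. Choosing $\gamma$ small, after all list sizes, gives
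$$\mathrm E\big|\mathrm E_\Pi\bar\theta'-\bar\theta\big|\le2\lambda .\tag{8}$$

**Step 5: Part 1.** Combine (3), (8), and (4) with $\varsigma\equiv1$ and $\varsigma\equiv-1$. Under (7), the expectation of $\frac1K\sum_x\hat d(x,g)$ is within $O(\lambda)+o(1)$ of $\bar\theta$. By Step 1, this also holds for the actual algorithm.

We next show that the actual average concentrates. Given $F$, the decisions are independent and bounded, so their average has conditional variance at most $1/K$. Let $G(F)$ be its conditional mean.

Resampling $F_j$ replaces $y_j$ by some $\tilde y_j$. For $x\ne j$, this affects the report only through $h$ and through possible appearances of $j$ in the lists. The law of that report therefore changes in total variation by at most
$$\frac1K\Big(\frac{|y_j-\tilde y_j|}\gamma+\big(e^{|y_j|}+e^{|\tilde y_j|}\big)\sum_rT_r\Big).$$
The case $x=j$ changes $G$ by at most $2/K$. The Efron–Stein inequality gives $\mathrm{Var}\,G=O(1/K)$.

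Applying this to both groups, with $\lambda$ a small multiple of $\min\{\varepsilon,1\}$, proves the first claim of part 1. Under Assumption 2, with probability tending to one, $\mu$ is such that every open-minded belief satisfies (7). This follows from the law of large numbers, and it proves the second claim.

**Step 6: Part 2.** The decision-maker with belief $\pi_0$ minimizes expected risk among all functions of her report. One such function treats the current score as $F_x$ and returns the corresponding posterior mean under $\nu$. The score equals $F_x$ with probability at least $1-\lambda$, and squared errors are at most 4. Her risk is thus at most $D_{\min}+4\lambda$.

**Step 7: Part 3.** We return to the limit experiment and now also average over $\mu\sim\pi_0$. By monotonicity in $t$, and by (4) with $\varsigma=-\operatorname{sgn}$,
$$\mathrm E|d^{-k^*\lambda}-d^0|=\mathrm E\big[\operatorname{sgn}(k^*)\big(b(0)-b(-k^*\lambda)\big)\big]\le\mathrm E|b(0)|+5\lambda .$$
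By (8), $\mathrm E|b(0)|\le\mathrm E|d^0-\theta_x|+2\lambda+o(1)$. Together with (3), this gives
$$\mathrm E|\hat d(x,g)-\theta_x|\le2\,\mathrm E|d^0(x,u)-\theta_x|+O(\lambda)+o(1).\tag{9}$$

We bound the right side using list 0, whose law is the same in all modes. Let $\|v\|^2=v_0^2/s_0^2+v_1^2/s_1^2$ and
$$\Phi=\frac12\sum_{(j,u)\in\text{list }0}\|u-\mu'_j\|^2+\frac{(h-\bar\theta')^2}{2\gamma^2},\qquad\psi(u)=-\log\int e^{-\|u-v\|^2/2}\,\nu(dv)\ge0 .$$
Subtracting the differential entropy of the noise from that of $F_x$ shows that $\mathrm E\psi(F_x)=I_F+1$.

If the covariates in list 0 are distinct, then the product form of $\pi_0$ and Jensen's inequality give
$$-\log\int e^{-\Phi}d\pi_0\le\sum_{(j,u)\in\text{list }0}\psi(u)+\frac{\mathrm E_{\tilde\pi}(h-\bar\theta')^2}{2\gamma^2}.$$
Here $\tilde\pi$ is the product measure obtained by updating $\pi_0$ on list 0. It differs from $\pi_0$ only at the listed covariates, so the last term has expectation $\frac12+o(1)$.

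Repeated covariates occur with probability $o(1)$, and $\sup_{\mu'}\Phi$ has bounded second moment, so that event contributes $o(1)$. By (2) and $\pi\ge\alpha\pi_0$,
$$\mathrm E\,\mathrm E_\Pi\Phi\le T_0(I_F+1)+\tfrac12+\log(1/\alpha)+\mathrm E\Omega_1+o(1),$$
where $\Omega_1$ is defined like $\Omega$ but with $r\ge1$. Its expectation is bounded independently of $T_0$, $\gamma$, and $K$.

On the other hand, Jensen's inequality and the Mecke formula for list 0 give
$$\mathrm E\,\mathrm E_\Pi\Phi\ge\frac{T_0}{2s^2}\,\mathrm E\big(u_g-d^0_{k^+}(x,u)\big)^2 .$$
We can therefore choose $T_0$, independently of $\nu$ and $\gamma$, so that
$$\mathrm E|u_g-d^0_{k^+}(x,u)|\le s\sqrt{2I_F+2}+\lambda+o(1).$$
By Step 2, replacing $k^+$ with $k^*$ costs $O(\lambda)$. Since $\mathrm E|u_g-\theta_x|\le s$, substitution into (9) proves part 3. ∎

### Proof of Corollary 1

Publishing $F$ is transparent and efficient. Theorem 3, with $\varepsilon\to0$ slowly, gives a fair and efficient sequence. Since $\nu$ is not a point mass, $D_{\max}>D_{\min}$. As $R(D_{\max})=0$, part 1 of Theorem 2 gives a fair and transparent sequence.

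For the impossibility, it suffices to consider $D\in(D_{\min},D_{\max})$. The means lie in $[-1,1]$, so Pinsker's inequality gives
$$\mathrm E\big(\mathrm E[\mu(x,g)\mid\hat\mu_x]-\mathrm E\mu(x,g)\big)^2\le2I(\mu_x;\hat\mu_x).$$
Averaging over $g$ yields $D_{\max}-D\le2R(D)$, so $\delta^*(D)>0$. The support assumption gives $\delta_{\max}>0$. By part 2 of Theorem 2, no transparent sequence with risk at most $D$ is fair. ∎
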